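\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{hyperref}

\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\dom}{dom}
\newcommand{\mc}{\mathcal}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\title{Proper Compression and Littlestone Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that every concept class of Littlestone dimension $d$ has a proper sample compression scheme which keeps $d+1$ points of the sample and uses $O(d\log d)$ bits of side information. In general $d$ points are necessary, even for improper schemes. This settles, to within one point, the proper form of the compression problem of Johnson and Laskowski. To our knowledge the best previous bound was exponential in $d$, and for VC-dimension an exponential bound is known to be unavoidable.

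The proof starts from the query learning algorithm of Chase and Freitag, which branches over a certificate whenever its hypothesis is inconsistent with the class. Certificates may be arbitrarily large. We show that the larger they are, the more information a single point of the sample can carry. We also obtain proper array compression schemes of linear size, and give consequences for stable formulas and sparse graphs.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a set and let $\mc C$ be a nonempty family of subsets of $X$, called \emph{concepts}.\footnote{Sets are identified with their characteristic functions. Neither $X$ nor $\mc C$ is assumed finite, and logarithms are to base $2$.} A \emph{sample} is the restriction of a concept to a finite nonempty subset of $X$. In a \emph{compression scheme} \cite{LW}, a compressor sees a sample $f$ and passes on a few points of $\dom(f)$, together with a bounded amount of side information. A reconstructor, who knows $\mc C$ but not $f$, must answer with a set extending $f$. The scheme is \emph{proper} if the answer always belongs to $\mc C$.

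In terms of the VC-dimension $v$, the cost of properness has recently been determined. Moran and Yehudayoff \cite{MY} gave improper schemes of size $2^{O(v)}$, and Cai et al.\ \cite{Cai} reduced this to $O(v^2\log^2 v)$. Answering a question from \cite{BHMSY}, Chernikov \cite{Chernikov} gave proper schemes of size $2^{O(v)}$. By \cite{Exp}, some classes force every proper scheme to keep $2^{\Omega(v)}$ points, whatever fixed amount of side information is allowed. So the proper form of the sample compression conjecture \cite{FW} is false.

There is a parallel problem for the Littlestone dimension $d\ge v$. Johnson and Laskowski \cite{JL} showed that classes of finite Littlestone dimension have compression schemes, and it was conjectured that $d$ points suffice. Laskowski proved this using $2^d$ reconstruction functions \cite[Theorem 4.1.3]{Guingona}, and Chase and Freitag reduced their number to $d+1$ \cite[Theorem 5.4]{CF}. These schemes are improper. A proper scheme can be read off from any algorithm which learns $\mc C$ with equivalence queries from $\mc C$, but such algorithms exist only when the consistency dimension is finite \cite[Theorem 2.8]{CF}, which already fails for singletons. For general classes, the best bound we know of is the one inherited from \cite{Chernikov}, namely $2^{O(d)}$. This leaves open whether properness has an exponential cost here as well.

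Theorem \ref{main} shows that it costs at most one point: $d+1$ points and $O(d\log d)$ bits always suffice. By Corollary \ref{array}, the side information can be traded for $O(d)$ further entries in an ordered tuple. We do not know whether the extra point is ever needed, or whether the factor $\log d$ can be avoided when the retained points are unordered.

The idea we take from Chase and Freitag is the dichotomy behind their query bounds \cite[Theorems 2.6 and 2.24]{CF}, which joins Littlestone dimension to the certificates of \cite{HPRW,BCGS}. Each class has a hypothesis to which every counterexample lowers the Littlestone dimension. Either this hypothesis is finitely consistent with the class, or a certificate of inconsistency on $c$ points covers the class by $c$ subclasses of smaller dimension. A learner finds the right subclass with queries. A compressor has to name it, and there is no bound on $c$.

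In section \ref{approx} we show that when the least certificate is large, there is a long sequence of concepts such that each point separates only a few of them from the hypothesis. In section \ref{scheme} we use such a sequence as a code. Suppose the sample agrees with the hypothesis. If some term extends the sample, then the first such term is nearly determined by a point refuting its predecessor. If no term does, then the compressor can nearly determine \emph{any} index it likes, by sending a point refuting that term. One last point resolves all the ambiguity accumulated along the way.

In section \ref{stability} we restate the theorem for stable formulas, and show that $d$ points suffice in the absence of the finite cover property. We also obtain proper schemes for neighborhoods in degenerate graphs, a class studied in \cite{BHMR}.

\section{Approximating consistent hypotheses by concepts}\label{approx}

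Write $f\sqsubseteq A$ when $A$ extends the partial function $f$. We use the extended compression schemes of \cite{JL,CF}.

\begin{defn}
A \emph{$k$-compression of $\mc C$ with $r$ reconstruction functions} consists of maps $\rho_1,\dots,\rho_r:X^k\to\mc P(X)$ such that for every sample $f$ there are $\bar x\in\dom(f)^k$ and $i\le r$ with $f\sqsubseteq\rho_i(\bar x)$. It is \emph{proper} if every $\rho_i$ takes its values in $\mc C$.
\end{defn}

Thus a proper $k$-compression assigns a list of at most $r$ concepts to each $k$-tuple. The labels of the points are not transmitted.

\subsection{Littlestone dimension and certificates}

Consider a complete binary tree whose internal nodes are labeled by points of $X$. A set $A$ follows a path down the tree, turning at a node $x$ according to $A(x)$. The \emph{Littlestone dimension} $\Ldim(V)$ of a class $V$ is the largest height of a tree in which every path is followed by a member of $V$. We put $\Ldim(\emptyset)=-1$. The classes of dimension $0$ are those with exactly one member. From now on, $\Ldim(\mc C)=d$ with $1\le d<\infty$.

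\begin{defn}
A set $B\subseteq X$ is \emph{$m$-consistent} with $V$ if each restriction of $B$ to at most $m$ points has an extension in $V$. It is \emph{finitely consistent} with $V$ if this holds for all $m$. Let $\mc H$ be the class of sets which are $(d+1)$-consistent with $\mc C$.
\end{defn}

We have $\mc C\subseteq\mc H$ and $\Ldim(\mc H)=d$ \cite[Theorem 2.14]{CF}. Indeed, a path of length $d+1$ which is followed by a member of $\mc H$ is also followed by a member of $\mc C$.

\begin{defn}
For a nonempty class $V$ of finite Littlestone dimension, let
\begin{align*}
B_V&=\{x\in X \mid \Ldim(\{A\in V\mid x\in A\})=\Ldim(V)\},\\
V_x&=\{A\in V\mid A(x)\ne B_V(x)\}.
\end{align*}
A \emph{certificate} for $V$ is a tuple $y_1,\dots,y_c$ with $V=V_{y_1}\cup\dots\cup V_{y_c}$. Let $c(V)$ be the least length of a certificate, or $\infty$ if there is none.
\end{defn}

The set $B_V$ is the hypothesis of Littlestone's standard optimal algorithm \cite{Littlestone}. The two parts into which a point divides $V$ cannot both have dimension $\Ldim(V)$, so
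\begin{equation}\label{drop}
\Ldim(V_x)<\Ldim(V)\qquad\text{for every }x\in X.
\end{equation}
In particular $c(V)\ge2$. Note that $B_V$ is $m$-consistent with $V$ exactly when $m<c(V)$.\footnote{This condition is closely related to the irreducibility of \cite{GGKM}.} If $V=\{A\}$, then $B_V=A$ and $c(V)=\infty$.

\begin{exam}\label{singletons}
Let $V$ consist of the singletons of $\{1,\dots,n\}$, where $n\ge3$. Then $B_V=\emptyset$ and $c(V)=n$. Given a sample $f$ with only negative labels, it would take $\log n$ bits to name a subclass $V_i$ containing an extension of $f$. However, if $i$ is the least such index, then either $i=1$ or $i-1\in\dom(f)$. So one point of the sample names $i$.
\end{exam}

The example works because each point separates $B_V$ from only one of the concepts $\{1\},\dots,\{n\}$. In the rest of this section we find sequences of this kind in an arbitrary class.

\subsection{Infinite sequences}

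Put $\ell=2^{10d}$. The following lemma is a case of the closure bounds for Littlestone dimension (see \cite{GGKMclosure}). We include the proof, which is the counting argument of \cite{BPS}.

\begin{lem}\label{ladder}
There do not exist $A_i,B_i\in\mc H$ and $z_i\in X$, for $1\le i\le\ell$, such that $z_s\in A_i\triangle B_i$ holds exactly when $i\le s$.
\end{lem}

\begin{proof}
Otherwise, binary search for $i$ gives a tree of height $10d$ in which every path is followed by some $A_i\triangle B_i$. Along the path of $A_i\triangle B_i$, run the standard optimal algorithm for $\mc H$ twice, once with the labels of $A_i$ and once with those of $B_i$. That is, at a node $x$ predict $B_W(x)$, where $W$ consists of the members of $\mc H$ which agree with the labels seen so far. By \eqref{drop}, each run errs at no more than $d$ levels.

The two sets of levels at which errors occur determine the path. Indeed, by induction on the level they determine the current node and both predictions, hence both labels, hence the next node. Therefore
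\[
2^{10d}\le\Bigg(\sum_{i\le d}\binom{10d}{i}\Bigg)^2\le(10e)^{2d},
\]
which is false, as $(10e)^2<2^{10}$.
\end{proof}

The next lemma is a finitary version of the fact that a type in a stable theory is the average of a sequence \cite{Shelah}. We allow the set being approximated to change from term to term.

\begin{lem}\label{long}
Let $V\subseteq\mc C$, and let $B_1,B_2,\ldots\in\mc H$ be such that $B_n$ is $n^\ell$-consistent with $V$ for each $n$. Then there are $A_1,A_2,\ldots\in V$ such that every point lies in fewer than $\ell$ of the sets $A_n\triangle B_n$.
\end{lem}

\begin{proof}
We choose the $A_n$ in order, writing $E_n=A_n\triangle B_n$ and keeping the conclusion true for the terms chosen so far. At the end of stage $n$, for each set $I$ of indices with $\max I=n$ and $\bigcap_{i\in I}E_i\neq\emptyset$, fix a point $z_I$ in that intersection.

Each point $z_I$ fixed before stage $n$ has $I\subseteq\{1,\dots,n-1\}$ and $|I|<\ell$, so there are at most $n^\ell$ of them. Choose $A_n\in V$ agreeing with $B_n$ on all of these points. This ensures that $z_I\notin E_n$ whenever $n>\max I$.

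Suppose that some $x$ now lies in $E_{n_1},\dots,E_{n_\ell}$, where $n_1<\dots<n_\ell=n$. Put $z_s=z_{\{n_1,\dots,n_s\}}$ for $s<\ell$, and $z_\ell=x$. Then $z_s\in E_{n_i}$ exactly when $i\le s$, contradicting Lemma \ref{ladder}.
\end{proof}

\subsection{Finite sequences}

From an $m$-consistent set, the argument of Lemma \ref{long} gives only about $m^{1/\ell}$ terms. To name a branch of a certificate we need about $m$ terms. We obtain them from the following standard results.

\begin{fact}\label{facts}
There is an absolute constant $K_0\in\mathbb N$ such that the following hold for every set system $\mc S$ of VC-dimension at most $v$, where $v\geq 1$, every finitely supported probability measure $\nu$ on its ground set, and every integer $m\ge1$.
\begin{description}
\item[(i)] \cite{HW} Some set of at most $m$ points meets every member of $\mc S$ of measure greater than $K_0v\log(2m)/m$.
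\item[(ii)] \cite{VC} There is a list of exactly $K_0vm^3$ points, with repetitions allowed, such that for each $S\in\mc S$ the fraction of the list lying in $S$ is within $1/m$ of $\nu(S)$.
\item[(iii)] \cite{Sauer} $\mc S$ has at most $(m+1)^v$ traces on any set of $m$ points.
\item[(iv)] \cite{Assouad} The dual system, whose members are the sets $\{S\in\mc S\mid x\in S\}$, has VC-dimension less than $2^{v+1}$.
\end{description}
\end{fact}

Put $D=2^{d+1}$. The VC-dimension of $\mc H$ is at most $\Ldim(\mc H)=d$. So by (iii) and (iv), any $n$ members of $\mc H$ divide $X$ into at most $(n+1)^D$ atoms.

The combination of nets, minimax and dual approximations in the next proof is familiar from \cite{AK,MY,HLM}.

\begin{lem}\label{fractional}
Let $B$ be $m$-consistent with $V\subseteq\mc C$, where $m\ge1$. Put
\[
M=K_0Dm^3,\qquad \varepsilon=(K_0+3)\,d\log(2m)/m.
\]
There is a list of $M$ members of $V$ such that, at every $x\in X$, at most a fraction $\varepsilon$ of the list disagrees with $B$.
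\end{lem}

\begin{proof}
Let $\eta=K_0d\log(2m)/m$, and let $Z\subseteq X$ be finite and nonempty. The sets $(A\triangle B)\cap Z$, for $A\in V$, form a system of VC-dimension at most $d$. Given a probability measure $\nu$ on $Z$, take at most $m$ points as in Fact \ref{facts}(i). Some $A\in V$ agrees with $B$ on these points, and hence $\nu((A\triangle B)\cap Z)\le\eta$.

By the minimax theorem for finite games, there is a finitely supported probability measure on $V$ under which $A(x)\ne B(x)$ has probability at most $\eta$ for every $x\in Z$. Applying Fact \ref{facts}(ii) to the dual system, we get a tuple in $V^M$ of which at most a fraction $\eta+1/m$ disagrees with $B$ at each $x\in Z$.

Let $\overline V$ be the closure of $V$ in $\{0,1\}^X$. It consists of the sets finitely consistent with $V$, so $\overline V\subseteq\mc H$. The condition imposed by a single point $x$ defines a closed subset of the compact space $\overline V^M$. Hence there are $H_1,\dots,H_M\in\overline V$ of which at most a fraction $\eta+1/m$ disagree with $B$ at each $x\in X$.

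Apply Lemma \ref{long} to the constant sequence $H_i,H_i,\dots$, and replace $H_i$ by the first $\ell m$ concepts obtained. At each point, at most a fraction $1/m$ of these disagree with $H_i$. Doing this for every $i$ gives a list from $V$ whose disagreement with $B$ is at most $\eta+2/m$ at every point. A second use of Fact \ref{facts}(ii) returns the length to $M$, with disagreement at most $\eta+3/m\le\varepsilon$.
\end{proof}

\begin{lem}\label{short}
There is an absolute constant $K\in\mathbb N$ with the following property. Let $m,N\ge1$, and let $B_1,\dots,B_N$ be $m$-consistent with $V\subseteq\mc C$. Suppose that the $B_n$ are all equal, or that they all belong to $\mc H$. Then there are $A_1,\dots,A_N\in V$ such that every point lies in at most
\[
K\left(\frac{dN\log(2m)}{m}+2^d\big(d+\log(Nm)\big)\right)
\]
of the sets $A_n\triangle B_n$.
\end{lem}

\begin{proof}
For each $n$ independently, draw $A_n$ uniformly from a list given by Lemma \ref{fractional} for $B_n$. Let $T_x$ be the number of $n$ with $x\in A_n\triangle B_n$. By independence,
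\[
\mathbb E\,2^{T_x}\le(1+\varepsilon)^N<2^{2N\varepsilon}.
\]
By Markov's inequality, the probability that $T_x>2N\varepsilon+D\log(4NM)$ is less than $(4NM)^{-D}$.

The random variable $T_x$ depends only on the atom of $x$ with respect to the members of the lists and the sets $B_n$. There are at most $2(NM+1)^D$ atoms if the $B_n$ are equal, and at most $(NM+N+1)^D$ if they belong to $\mc H$. Both numbers are at most $(4NM)^D$. So for some outcome, $T_x\le 2N\varepsilon+D\log(4NM)$ for all $x$. Substituting the values of $\varepsilon$, $D$ and $M$ gives the result.
\end{proof}

\section{Proper compression from Littlestone dimension}\label{scheme}

The scheme has two parts. The first uses $d$ points to produce, for every $m$ at once, a short list of $m$-consistent sets containing an extension of the sample. The second uses one more point to pass from these lists to a concept. The constant $K$ is that of Lemma \ref{short}.

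\subsection{Compressing to consistent hypotheses}

\begin{thm}\label{lists}
For $\bar x\in X^d$ and $m\ge1$ there are families $\mc B_m(\bar x)$ of sets $m$-consistent with $\mc C$ such that:
\begin{description}
\item[(i)] $|\mc B_m(\bar x)|\le(26Kd\log(2m))^d$.
\item[(ii)] For every sample $f$ there is one tuple $\bar x\in\dom(f)^d$ such that, for all $m$, some member of $\mc B_m(\bar x)$ extends $f$.
\end{description}
\end{thm}

\begin{proof}
Let $R=2^d$ and $w(c)=\lceil4Kd\log(2c)\rceil$, and write $[n]=\{1,\dots,n\}$. For each nonempty $V\subseteq\mc C$ with $c=c(V)<\infty$, fix the following in advance:
\begin{itemize}
\item a certificate $y_1,\dots,y_c$ for $V$;
\item a bijection $n\mapsto(i_n,u_n)$ from $[Rc]$ to $[c]\times[R]$;
\item concepts $A_1,\dots,A_{Rc}\in V$ such that, for each $x\in X$, the set
\[
I(x)=\{n\in[Rc]\mid A_n(x)\ne B_V(x)\}
\]
has at most $Rw(c)$ elements;
\item for each $x$, a partition of $I(x)$ into possibly empty sets $I_1(x),\dots,I_R(x)$ of size at most $w(c)$.
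\end{itemize}
To find the concepts, apply Lemma \ref{short} with every $B_n$ equal to $B_V$, with $m=c-1\ge c/2$, and with $N=Rc$. It gives
\[
|I(x)|\le KR\big(2d\log(2c)+2d+2\log c\big)\le Rw(c).
\]

A \emph{state} is a pair $(V,u)$ with $\emptyset\ne V\subseteq\mc C$ and $u\in[R]$.\footnote{The register $u$ lets us pay once, and not at every step, for the factor $2^d$ in Lemma \ref{short}. Its values are chosen backwards and read forwards, as in asymmetric numeral systems \cite{Duda}.} From the state $(V,u)$, on reading a point $x$, we allow the following moves.
\begin{itemize}
\item A \emph{counterexample move} goes to $(V_x,u)$, provided $V_x\ne\emptyset$.
\item If $c(V)<\infty$, there are also \emph{certificate moves}, which we say have \emph{price} $c(V)$. One goes to $(\{A_1\},1)$. For each $n\in I_u(x)$, one goes to $(V_{y_{i_n}},u_n)$ and, if $n<Rc$, one goes to $(\{A_{n+1}\},1)$.
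\end{itemize}
The classes $V_{y_i}$ are nonempty because the certificate has least length. Every move lowers the Littlestone dimension. This follows from \eqref{drop} and the fact that $\Ldim(V)\ge1$ when $c(V)<\infty$.

A \emph{run} along $\bar x=(x_1,\dots,x_d)$ starts at $(\mc C,u)$ for some $u\in[R]$ and makes $t$ moves, where $0\le t\le d$, reading $x_1,\dots,x_t$ in order. Let $\mc B_m(\bar x)$ consist of the sets $B_V$ such that $c(V)>m$ and $V$ is reached by a run along $\bar x$ whose certificate moves all have price at most $m$. Each such $B_V$ is $m$-consistent with $V$, and hence with $\mc C$.

In these runs there are $R$ starting states and at most $2+2w(m)$ choices at each step. So
\[
|\mc B_m(\bar x)|\le R\,(3+2w(m))^d=(6+4w(m))^d\le(26Kd\log(2m))^d,
\]
which is (i).

\medskip

For (ii), fix a sample $f$. Call a sequence of moves \emph{faithful} if:
\begin{itemize}
\item it reads only points of $\dom(f)$;
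\item $f\sqsubseteq B_V$ whenever it makes a certificate move from a class $V$;
\item its last class $V$ satisfies $f\sqsubseteq B_V$ and $c(V)=\infty$.
\end{itemize}
We claim that if $V$ contains an extension of $f$, then for some $u\in[R]$ there is a faithful sequence starting at $(V,u)$. We use induction on $\Ldim(V)$, and there are four cases.

If $f\sqsubseteq B_V$ and $c(V)=\infty$, then the empty sequence is faithful. This includes the case $\Ldim(V)=0$.

If $f(x)\ne B_V(x)$ for some $x\in\dom(f)$, then $V_x$ contains an extension of $f$. By induction there is a faithful sequence from some $(V_x,u)$. Precede it by the counterexample move from $(V,u)$ reading $x$.

In the two remaining cases, $f\sqsubseteq B_V$ and $c(V)<\infty$. Since $f$ agrees with $B_V$, we have:
\begin{equation}\label{name}
\text{if $f\not\sqsubseteq A_n$, then $n\in I_u(x)$ for some $x\in\dom(f)$ and $u\in[R]$.}
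\end{equation}

Suppose that some $A_n$ extends $f$, and take the least such $n$. A single move to $(\{A_n\},1)$ is then faithful. If $n=1$, this move is available for any $u$ and any $x\in\dom(f)$. If $n>1$, it is available for the $u$ and $x$ given by \eqref{name} for the index $n-1$.

Suppose finally that no $A_n$ extends $f$. Choose $i$ such that $V_{y_i}$ contains an extension of $f$. By induction there is a faithful sequence from some $(V_{y_i},u')$. Let $n$ be the index with $(i_n,u_n)=(i,u')$, and take $x$ and $u$ from \eqref{name}. Then there is a certificate move from $(V,u)$ to $(V_{y_i},u')$ reading $x$, and we put it at the front of the sequence. This proves the claim.

Apply the claim to $\mc C$. The faithful sequence has at most $d$ moves, since each move lowers the dimension. Let $\bar x$ list the points it reads, padded to length $d$ by any point of $\dom(f)$. Given $m$, stop the sequence just before its first certificate move of price greater than $m$, or at its end if there is no such move. The class $V$ reached satisfies $c(V)>m$ and $f\sqsubseteq B_V$, and all earlier certificate moves have price at most $m$. So $B_V\in\mc B_m(\bar x)$.
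\end{proof}

\subsection{From consistent hypotheses to concepts}

The members of $\mc B_m(\bar x)$ are $m$-consistent, while their number is only polylogarithmic in $m$. This leaves room to approximate all of them, for all large $m$ along a geometric sequence, by one family of concepts in which each point detects few errors.

\begin{thm}\label{main}
Every concept class of Littlestone dimension $d$, where $1\le d<\infty$, has a proper $(d+1)$-compression with $(2d)^{O(d)}$ reconstruction functions.
\end{thm}

\begin{proof}
Fix $\bar x\in X^d$ and write $\mc L_j=\mc B_{2^j}(\bar x)$. For each $x\in X$ we will give a list $\mc R(\bar x,x)$ of $(2d)^{O(d)}$ concepts, with the following property: if a sample $f$ has an extension in every $\mc L_j$, then it has an extension in $\mc R(\bar x,x)$ for some $x\in\dom(f)$. By Theorem \ref{lists}(ii), this suffices. We may assume that every $\mc L_j$ is nonempty, and we fix a linear order on each.

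Put $j_0=78Kd^2$ and $j_1=j_0\ell^2$. Then
\begin{align}
|\mc L_j|,\ |\mc L_{j+1}|&\le j^{2d}&&\text{for }j\ge j_0,\label{e1}\\
j^{6d}&\le2^j&&\text{for }j\ge j_0,\label{e2}\\
j^{5d\ell}&\le2^j&&\text{for }j\ge j_1.\label{e3}
\end{align}
The first line follows from Theorem \ref{lists}(i), since $26Kd(j+2)\le78Kdj\le j^2$. The others follow from $\log j\le\sqrt j$, which holds for $j\ge16$, together with $\sqrt{j_0}\ge6d$ and $\sqrt{j_1}\ge5d\ell$. Also $\mc L_j\subseteq\mc H$ for $j\ge j_0$, since $2^j\ge d+1$.

A \emph{probe} of level $j\ge j_0$ is a triple $p=(j,B,B')$ with $B\in\mc L_j$ and $B'\in\mc L_{j+1}$. By \eqref{e1}, there are at most $j^{4d}$ probes of level $j$, and at most $j^{5d}$ of level at most $j$. We will attach a concept $A_p\in\mc C$ to each probe. Say that $x$ \emph{marks} the probe $p=(j,B,B')$ if $A_p(x)\ne B(x)$.

For each $j$ with $j_0\le j<j_1$, choose the concepts for level $j$ by applying Lemma \ref{short} to the second coordinates of the probes of that level, with $V=\mc C$, $m=2^j$ and $N\le j^{4d}$. By \eqref{e2} we have $N\log(2m)/m\le1$ and $\log(Nm)\le2j$. So each point marks at most
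\[
K\big(d+2^d(d+2j)\big)\le4K2^dj
\]
probes of level $j$.

List the probes of level at least $j_1$ in order of level. If the $n$th has level $j$, then $n\le j^{5d}$, so by \eqref{e3} its second coordinate is $n^\ell$-consistent with $\mc C$. Choose the concepts for all these probes by a single application of Lemma \ref{long}. Each point marks fewer than $\ell$ of them. Altogether, each point marks at most
\[
\Lambda=4K2^dj_1^2+\ell=2^{O(d)}
\]
probes.

The \emph{block} $(j,B)$ is the set of probes $(j,B,B')$, ordered by their third coordinates. Let $\mc R(\bar x,x)$ consist of the concepts $A_q$, where $q$ is one of the following:
\begin{description}
\item[(a)] the first probe of a block of level $j_0$;
\item[(b)] the immediate successor, in its block, of a probe marked by $x$;
\item[(c)] the first probe of a block $(j+1,B')$, where $x$ marks some probe $(j,B,B')$.
\end{description}
Then $|\mc R(\bar x,x)|\le j_0^{2d}+2\Lambda=(2d)^{O(d)}$.

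Now suppose that $f\sqsubseteq B_j\in\mc L_j$ for every $j\geq j_0$, and consider only the probes in the blocks $(j,B_j)$. Say that such a probe $p$ \emph{fails} if $A_p$ does not extend $f$. Since $f$ agrees with $B_j$, a probe which fails is marked by a point of $\dom(f)$. So at most $\Lambda\,|\dom(f)|$ probes fail. There are infinitely many blocks $(j,B_j)$, so there is a least $j\ge j_0$ whose block contains a probe which does not fail. Let $q$ be the first such probe in that block. Then $f\sqsubseteq A_q$.

If $q$ is not first in its block, then its predecessor fails, and (b) applies for some $x\in\dom(f)$. If $q$ is first and $j=j_0$, then (a) applies for every $x$. If $q$ is first and $j>j_0$, then every probe of the block $(j-1,B_{j-1})$ fails. In particular $(j-1,B_{j-1},B_j)$ is marked by some $x\in\dom(f)$, and (c) applies. In each case $A_q\in\mc R(\bar x,x)$ for some $x\in\dom(f)$.
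\end{proof}

A standard count shows that the number of points is within one of the optimum.

\begin{exam}\label{lower}
The class of subsets of $\mathbb N$ of size at most $d$ has Littlestone dimension $d$, and it has at least $\binom nd$ samples with domain $[n]$. A $k$-compression with $r$ reconstruction functions, proper or not, recovers at most $rn^k$ of them. Letting $n$ grow gives $k\ge d$.
\end{exam}

\subsection{Other ways of counting side information}

Many authors let the compressor return an unordered subsample and a string of bits, and add the two sizes. Given a linear order on $X$, a $(d+1)$-tuple is described by its set of entries and $O(d\log(2d))$ bits. So Theorem \ref{main} gives the following.

\begin{cor}
Every class of Littlestone dimension $d$ has a proper compression scheme which keeps an unordered set of at most $d+1$ points and has total size $O(d\log(2d))$.
\end{cor}

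In an \emph{array compression scheme} \cite{BL,BHMR}, the compressor returns an ordered tuple whose entries are unlabeled points of the sample or blanks, and there is no side information. In this setting the bound is linear, which is optimal by the count in Example \ref{lower}.

\begin{cor}\label{array}
Every class of Littlestone dimension $d$ has a proper $O(d)$-compression with two reconstruction functions, and a proper array compression scheme of size $O(d)$.
\end{cor}

\begin{proof}
Let $b\ge1$ be an absolute integer constant such that Theorem \ref{main} uses at most $(2d)^{bd}$ reconstruction functions. We use tuples of length $2d+(d+1)+bd$.

If $|\dom(f)|\ge2d$, begin with $2d$ distinct points of $\dom(f)$, which will serve as digits. Follow them by the tuple from Theorem \ref{main}, and then by the index of the reconstruction function, written in base $2d$.

If $2\le|\dom(f)|<2d$, list all of $\dom(f)$ in the first $2d$ entries. These entries contain a repetition, which identifies the case. In the next $2d$ entries write their labels, using the first two distinct points as $0$ and $1$, and pad arbitrarily from $\dom(f)$. The reconstructor now knows $f$, and returns any concept extending it.

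If $\dom(f)=\{x\}$, send the constant tuple. This is the only case in which the two reconstruction functions differ. One returns a concept containing $x$ and the other a concept omitting $x$, when these exist. All values not yet specified are arbitrary concepts.

For the array scheme, add one entry, and leave it blank or not to choose between the two functions.
\end{proof}

\section{Proper compression and stability}\label{stability}

A formula $\phi(x;y)$ is stable in a structure $\mc M$ exactly when the class $\mc C_\phi$ of sets $\phi(\mc M;b)$ has finite Littlestone dimension; see \cite{CFmodel}. Littlestone dimension does not increase on passing to a subclass, so Theorem \ref{main} applies to any set of parameters, definable or not.

\begin{cor}
Suppose $\Ldim(\mc C_\phi)=d$, and let $P$ be a nonempty set of $y$-tuples from $\mc M$. There are $(2d)^{O(d)}$ functions $g_i$, each sending $d+1$ many $x$-tuples to an element of $P$, with the following property. For every finite nonempty set $F$ of $x$-tuples and every $b\in P$, there are $i$ and $\bar a\in F^{d+1}$ such that
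\[
\mc M\models\phi(a;b)\leftrightarrow\phi(a;g_i(\bar a))\qquad\text{for all }a\in F.
\]
\end{cor}

Definability of types describes the trace of $b$ on $F$ using boundedly many elements of $F$. The corollary produces an element of $P$ with that trace. The functions $g_i$ are not claimed to be definable.

\subsection{The finite cover property}

The extra point in Theorem \ref{main} is spent on the ambiguity left by large certificates, and we can save it when certificates are bounded. By \cite[Proposition 2.12]{CF}, a class has \emph{consistency threshold} at most $n$ exactly when every set which is $n$-consistent with it is finitely consistent with it. The threshold of $\mc C_\phi$ is finite whenever $\phi^{opp}$ does not have the finite cover property, in the sense of \cite[Section 2.5]{CF}.

\begin{prop}
If $\mc C$ has consistency threshold at most $n$, then it has a proper $d$-compression with at most $2^{10d}(n+2)^d$ reconstruction functions.
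\end{prop}

\begin{proof}
Given a sample $f$, start from $V=\mc C$ and repeat the following step. If $f(x)\ne B_V(x)$ for some $x\in\dom(f)$, record $x$ and pass to $V_x$. Otherwise, if $c(V)\le n$, take a certificate of least length fixed in advance, and pass to a class $V_{y_i}$ containing an extension of $f$. If neither applies, stop. There are at most $d$ steps, each of one of $n+1$ kinds, so the recorded points determine the final class $V$ up to $(n+2)^d$ possibilities.

At the end, $f\sqsubseteq B_V$. If $d$ steps were taken, then $V=\{B_V\}$, and $B_V$ is a concept. Otherwise one entry of the tuple is still unused. As $c(V)>n$, the set $B_V$ is $n$-consistent, and hence finitely consistent, with $\mc C$. Let $A_1,A_2,\ldots\in\mc C$ be given by Lemma \ref{long} for the constant sequence $B_V$. All but finitely many terms extend $f$. The first which does is either $A_1$, or the successor of a term which disagrees with $B_V$ at some $x\in\dom(f)$. Recording this $x$ leaves at most $\ell=2^{10d}$ candidates.
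\end{proof}

Without such a hypothesis, we do not know whether $d$ points suffice. A first case is the class of lines in an arbitrary finite projective plane, where $d=2$. Theorem \ref{main} gives a proper $3$-compression with a number of reconstruction functions independent of the plane, and we do not know whether $3$ can be replaced by $2$.

\subsection{Neighborhoods in sparse graphs}

Bourneuf, Hodor, Micek and Rambaud \cite{BHMR} construct proper schemes for balls in graphs of bounded treewidth or cliquewidth. For closed neighborhoods in graphs of degeneracy at most $t$, they give a scheme of size $t+\lceil\log(t+1)\rceil+1$, without a claim of properness \cite[Theorem 5]{BHMR}. Theorem \ref{main} reduces the proper problem to a bound on Littlestone dimension.

\begin{prop}
The closed neighborhoods of a finite graph of degeneracy at most $t$, where $t\ge1$, have a proper $k$-compression with $k\le t+2\log(t+1)+2$ and $(2t)^{O(t)}$ reconstruction functions. They also have a proper array compression scheme of size $O(t)$.
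\end{prop}

\begin{proof}
The Littlestone dimension is at most the mistake bound of any online learner \cite{Littlestone}, so we describe a learner for an unknown neighborhood $N[v]$. Orient the edges so that each vertex has at most $t$ out-neighbors. Predict known labels on vertices already seen, and predict $0$ on new vertices, until $t+1$ mistakes have been made.

We then know $t+1$ distinct members of $N[v]$. One of them, say $x$, is not an out-neighbor of $v$, so $v$ is either $x$ or an out-neighbor of $x$. This leaves at most $(t+1)^2$ candidates for $v$. Predicting by majority among the surviving candidates makes at most $2\log(t+1)$ further mistakes. So the Littlestone dimension is at most $t+1+2\log(t+1)$, and the result follows from Theorem \ref{main} and Corollary \ref{array}.
\end{proof}

\end{document}
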